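# How Far Must a Ranking Algorithm Look? Locality Under Semi-Random Adversaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—When pairs are sampled uniformly, every item in the Bradley-Terry-Luce (BTL) model can estimate its score from its own results and those of its opponents. A semi-random adversary, who samples each pair with some probability at least $p$, is now known to do little statistical harm. We ask whether it can force a ranking algorithm to look further into the comparison graph. Let $T=\log n/\log(np)$, which is roughly the diameter of the uniformly sampled graph. We give a polynomial-time estimator in which each item looks to distance about $T/2$, together with entry-wise error bounds. We then show that half the diameter is necessary: below it, the adversary can make two items of very different skill indistinguishable. The bounds match when each pair is compared once and $np$ is super-polylogarithmic, and also when each pair is compared $k=o(\log n)$ times and $np$ is polynomial in $n$. For $k\gg\log n$, a constant radius suffices again. Finally, this collapse does not occur against the monotone adversary that sees the random graph, which separates the two adversary models.**

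## I. Introduction

The *Bradley-Terry-Luce* (BTL) model [1], [2] explains pairwise comparisons among $n$ items through latent skills $\alpha_1,\dots,\alpha_n$. Many popular ways of estimating these skills are local. A win rate uses only an item's own comparisons, and a strength-of-schedule correction also uses those of its opponents. After $r$ iterations, the *rank centrality* algorithm [3] has used only the comparisons within distance $r$. Under uniform sampling, little is lost by staying local: win counts already rank optimally up to constants [5].

Makur and Singh [6] study rank centrality under a *semi-random adversary*, who includes each pair $(i,j)$ independently with a probability $q_{ij}\ge p$ of its choice. They observe that the adversary can close the spectral gap of the associated Markov chain, and they reopen it with weights from a global semidefinite program. Later work shows that neither the gap nor the weights are needed for accuracy, up to logarithmic factors [9], [10]. However, the gap also controls the number of iterations, and all of these guarantees concern estimators that depend on the entire graph.

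This raises a question that, to our knowledge, has not been studied. *Can the adversary make ranking inherently non-local, or could better weights or a nonlinear iteration restore locality?*

We answer it for arbitrary local estimators. The table gives the radius needed for a small constant entry-wise error when $np/\log n\to\infty$. Here $k$ is the number of comparisons per sampled pair, and $T=\log n/\log(np)$.

| Sampling model | $k$ | Radius |
|---|---|---|
| Uniform | any | at most $2$ |
| Semi-random, $(\log n)^{\omega(1)}\le np\le n^{o(1)}$ | $1$ | $(1/2+o(1))\,T$ |
| Semi-random, $np=n^{\gamma}$ | $o(\log n)$ | $T/2+O(1)$ |
| Semi-random | $\omega(\log n)$ | $O(1)$ |
| Monotone adversary of [8] | any | at least $(1/2-o(1))\,T$ |

The $O(1)$ terms do not depend on $\gamma$. Thus additional comparisons can raise the required radius from $2$ to half the diameter of the Erdős–Rényi graph, and no further. Moreover, the statistical rate depends only on the product $npk$, whereas the radius depends on $np$ and $k$ in very different ways.

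### A. Related Work

Under uniform sampling, rank centrality and the regularized maximum likelihood estimator (MLE) attain the optimal entry-wise rate $\sqrt{\log n/(npk)}$ [4]. Under semi-random sampling, weighted rank centrality attains it for $np\gtrsim\sqrt n$ [6], [7], and a weighted MLE attains it for $npk\gtrsim\log^3n$ [8]. For the unweighted estimators, [9] proves the rate up to a factor $\log n$, and [10] proves it for the MLE when $np\gtrsim\log^3 n$. These works do not study the radius. The slow convergence of particular decentralized methods on grid-like graphs is discussed in [11].

Our notion of locality comes from distributed computing [12], where indistinguishable tree neighborhoods are a standard source of lower bounds [13]. In community detection, a semi-random adversary is known to shift the recovery threshold [14].

We borrow three further ideas. Eliminating an intermediate item by conditioning goes back to Rasch [15], and underlies the random pairing reduction in [9, Section 3.2]. The midpoint rule comes from approximate consensus [16]. Matching the moments of binomial mixtures is a standard lower bound device, e.g., [17]. In our setting the moments must match at every depth of a tree while the sampling probabilities remain symmetric and at least $p$. Arranging this is the main technical step.

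### B. Notation

Let $[n]=\{1,\dots,n\}$ and $\sigma(x)=1/(1+e^{-x})$. For a vector $f$, let $\operatorname{osc}(f)=\max_i f_i-\min_i f_i$. The constants $c_0$ and $C$ depend only on the dynamic range $h$ defined below, and $C$ may change between lines. We always take $n$ sufficiently large. "With high probability" means with probability $1-O(n^{-5})$.

## II. Problem Formulation

Fix $h>1$. The skills satisfy $\max_i\alpha_i/\min_i\alpha_i\le h$, and we scale them so that $\theta_i\triangleq\log\alpha_i\in[0,\log h]$. The adversary knows the skills and chooses probabilities $q_{ij}=q_{ji}\in[p,1]$. The observation graph $\mathcal G$ contains each pair independently with probability $q_{ij}$. Each edge $(i,j)$ carries $k$ independent comparisons, each won by $j$ with probability $\sigma(\theta_j-\theta_i)$.

We assume throughout that $np\ge c_0\log n$ for a large constant $c_0$, and we set
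$$T\triangleq\frac{\log n}{\log(np)}.$$
When $T\to\infty$, the Erdős–Rényi graph $G(n,p)$ has diameter $(1+o(1))T$ [18].

**Definition 1** (Local Estimator)**.** *The $r$-view of item $i$ consists of the labeled edges that have an endpoint at distance less than $r$ from $i$, together with their outcomes. An estimator is $r$-local if each $\hat\alpha_i>0$ is a function of $i$, its $r$-view, the parameters $(n,p,k,h)$, and a random seed shared by all items.*

The estimator does not know the $q_{ij}$, and its computation is unrestricted. Win rates are $1$-local. Running $r$ iterations of rank centrality from the uniform vector, with the normalization fixed in advance, is $r$-local. If edge weights are first computed locally, the two radii add.

Let $\pi$ and $\hat\pi$ be $\alpha$ and $\hat\alpha$ normalized to sum to one. As in [6], the loss is
$$\operatorname{err}\triangleq\frac{\|\hat\pi-\pi\|_\infty}{\|\pi\|_\infty}.$$
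Writing $\hat\theta_i=\log\hat\alpha_i$, we have
$$\operatorname{err}\le e^{\operatorname{osc}(\hat\theta-\theta)}-1.\tag{1}$$
Conversely, $|\hat\pi_i/\pi_i-1|\le h\cdot\operatorname{err}$ for all $i$. We can therefore fix $\varepsilon_0=\varepsilon_0(h)>0$ such that
$$\operatorname{err}\le\varepsilon_0\ \Longrightarrow\ \operatorname{osc}(\hat\theta-\theta)<\tfrac13\log h.\tag{2}$$
We say that an estimator *fails* if, for some skills and some adversary, $\mathbb P(\operatorname{err}>\varepsilon_0)\ge 1/2-o(1)$.

Our baseline is the following fact, proved in Appendix A.

**Proposition 1** (Uniform Sampling)**.** *If all $q_{ij}=p$, then some $2$-local estimator satisfies $\operatorname{err}\le C\sqrt{\log n/(np)}$ with high probability.*

## III. Entry-wise Error Bounds for Local Ranking

Our estimator has two steps. Each item first estimates its skill relative to every nearby item. The items then agree on a common scale. We describe both steps for $np\le n^{1/8}$, since denser graphs have bounded diameter.

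### A. Comparing Two Items Across a Bridge

A *signal* for a pair $(x,y)$ is a random variable in $\{x,y,*\}$ that, conditioned on not being $*$, equals $x$ with probability $\alpha_x/(\alpha_x+\alpha_y)$. Its *strength* is the probability that it is not $*$. A comparison is a signal of strength one. Independent signals can be combined in two ways.

- *Series.* Given signals for $(x,y)$ and $(y,z)$, output $x$ if they equal $x$ and $y$ respectively. Output $z$ if they equal $y$ and $z$ respectively. Otherwise output $*$.
- *Parallel.* Given several signals for $(x,y)$, output the first one that is not $*$, or $*$ if there is none.

The series output is a signal for $(x,z)$, because its odds are $(\alpha_x/\alpha_y)(\alpha_y/\alpha_z)$. A long path therefore gives an exact but weak signal, and branching near its ends restores the strength. Set
$$b=\Big\lfloor\frac{np}{4}\Big\rfloor,\qquad s=\Big\lceil\frac{\log n}{2\log b}\Big\rceil,\qquad m=1+\Big\lceil\frac{4s\log(1+h)}{\log b}\Big\rceil.$$

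The *bridge* between distinct items $i$ and $j$ is built as follows. Grow two disjoint complete $b$-ary trees of depth $m+s$ from $i$ and $j$ in breadth-first order. Each non-leaf node takes its $b$ lowest-labeled unused neighbors as children. Two nodes, one in each tree, are *partners* if they are reached by the same sequence of child numbers. For each pair of partners at depth $m$, select the first edge of $\mathcal G$ that joins a leaf below one to a leaf below the other.

Now use one comparison from each edge. Partners at depth $m$ obtain a signal from the path of $2s+1$ edges between them. Partners $(x,y)$ at a smaller depth obtain $b$ signals, one from the chain $x,x',y',y$ for each pair $(x',y')$ of partner children. They combine these in parallel, except that the roots keep all $b$.

Repeating this for each of the $k$ comparisons gives $bk$ signals for $(i,j)$. If $X_i$ of them equal $i$ and $X_j$ equal $j$, we estimate $\theta_j-\theta_i$ by
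$$\hat\Delta_{ij}=\log(X_j/X_i),$$
clipped to $[-\log h,\log h]$. We set $\hat\Delta_{ii}=0$, and use the value $0$ whenever a step is undefined.

### B. Agreeing on a Scale

Averaging over neighbors gives a reference level that the adversary can control. We use midpoints instead. Fix an integer $t\ge1$, and use the shared seed to give each pair an independent uniform color in $[t]$. Let $\mathcal G_\tau$ consist of the edges of $\mathcal G$ with color at most $\tau$, and let $N_\tau[i]$ be the closed neighborhood of $i$ in $\mathcal G_\tau$. Define
$$(A_\tau f)_i=\frac12\Big(\max_{j\in N_\tau[i]}f_j+\min_{j\in N_\tau[i]}f_j\Big),\qquad A=A_t\circ\cdots\circ A_1.$$
Item $i$ applies $A$ to its own vector $\hat\Delta_{i\cdot}=(\hat\Delta_{ij})_j$ and outputs
$$\hat\theta_i=-(A\hat\Delta_{i\cdot})_i.\tag{3}$$
Only the entries with $j$ within distance $t$ of $i$ are needed.

### C. Error Bounds

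**Theorem 1** (Half the Diameter Suffices)**.** *For every integer $1\le t\le np/(c_0\log n)$, there is a polynomial-time $r$-local estimator with*
$$r\le\frac T2+t+C\Big(1+\frac{T}{\log(np)}\Big)$$
*such that, for every $k$, all skills, and every semi-random adversary, with high probability,*
$$\frac{\|\hat\pi-\pi\|_\infty}{\|\pi\|_\infty}\le C\Bigg(\sqrt{\frac{\log n}{npk}}+2^{-t}\Bigg).$$

The proof is in Appendix B. For bounded $k$, an admissible choice $t=O(\log(np))$ gives the optimal rate for all $np\ge c_0\log n$. This avoids the extra logarithms and density assumptions of [6]–[10]. If also $\log(np)=o(\sqrt{\log n})$, this rate is attained at radius $(1/2+o(1))T$.

When $k$ is large, each edge estimates its own skill difference, and bridges are unnecessary.

**Proposition 2** (Many Comparisons per Pair)**.** *If $k\ge c_0\log n$ and $1\le t\le np/(c_0\log n)$, then some $t$-local estimator satisfies*
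$$\operatorname{err}\le C\big(t\sqrt{\log n/k}+2^{-t}\big)$$
*with high probability against every semi-random adversary.*

## IV. Lower Bounds on the Radius

We now show that the term $T/2$ cannot be reduced. In both theorems below, the adversary gives two items of very different skill views with asymptotically the same law. A local estimator then cannot order them better than a coin toss. Throughout, $r\ge1$.

**Theorem 2** (One Comparison per Pair)**.** *Let $k=1$. If $((r+1)np)^{2r}=o(n)$, then every $r$-local estimator fails. In particular, for any fixed $\eta>0$, this holds when*
$$r\le\Big(\frac12-\eta\Big)\frac{\log n}{\log(np\log n)}.$$

The proof is in Appendix C. A strong item wins too often against its random opponents. The adversary cancels this surplus by giving it slightly stronger opponents, and then treats those opponents in the same way.

That construction matches only the mean outcome, so it does not extend to $k\ge2$. The next theorem uses a different construction, which hides part of the skill of every item.

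**Theorem 3** (Repeated Comparisons)**.** *Fix $\gamma>0$ and an integer $r<1/(2\gamma)$. If $np\le n^\gamma$ and $k=o(\log n)$, then every $r$-local estimator fails.*

The proof is in Appendix D. Combining the upper and lower bounds locates the threshold.

**Corollary 1** (Half-Diameter Threshold)**.**

*(a) Let $k=1$ and $(\log n)^{\omega(1)}\le np\le n^{o(1)}$, and fix $\eta>0$. Radius $(1/2+\eta)T$ suffices for $\operatorname{err}=o(1)$ with high probability. Every estimator of radius at most $(1/2-\eta)T$ fails.*

*(b) Let $np=n^\gamma$, with $\gamma\in(0,1)$ and $\varepsilon\in(0,\varepsilon_0]$ fixed. Let $r^*$ be the least radius at which $\operatorname{err}\le\varepsilon$ is attainable with high probability. If $k=o(\log n)$, then*
$$\frac1{2\gamma}\le r^*\le\frac1{2\gamma}+\log_2\frac1\varepsilon+C.$$
*If $k=\omega(\log n)$, then $r^*\le\log_2(1/\varepsilon)+C$.*

*Proof.* For (a), use Theorem 2, and Theorem 1 with $t\to\infty$ slowly. For (b), use Theorem 3, and take $t=\log_2(1/\varepsilon)+O(1)$ in Theorem 1 and Proposition 2. ∎

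The collapse for large $k$ relies on the edges being independent. The *monotone adversary* of [8] first sees a sample of $G(n,p)$ and then adds edges, before any outcome is drawn. Against it, repeated comparisons do not restore locality.

**Proposition 3** (Monotone Adversary)**.** *Fix $\eta>0$. For every $k$, every $r$-local estimator with $(2np)^r\le n^{1/2-\eta}$ fails against the monotone adversary.*

The proof is in Appendix E.

Some regimes remain unresolved. For $k=1$ and polylogarithmic $np$, our bounds can differ by a factor of up to $2+o(1)$. For $2\le k=o(\log n)$ and $np=n^{o(1)}$, we show only that the required radius is unbounded and at most $(1/2+o(1))T$. We also do not determine the sharp constant for the monotone adversary.

## Appendix A: Proof of Proposition 1

Let $w_j$ be the fraction of its comparisons that item $j$ wins. Let $\langle\cdot\rangle_i$ denote the average over the neighbors $l$ of $i$. Put $F(x)=\frac1n\sum_l\sigma(x-\theta_l)$ and $\bar\theta=\frac1n\sum_l\theta_l$.

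With high probability, all degrees are at least $np/2$. Given its size, each neighborhood is a uniform sample of the other items. Hoeffding's inequality therefore gives, for $\delta=C\sqrt{\log n/(np)}$ and all $i,j$, with high probability,
$$|w_j-F(\theta_j)|\le\delta,\qquad|\langle\sigma(\theta_j-\theta_l)\rangle_i-F(\theta_j)|\le\delta,\qquad|\langle\theta_l\rangle_i-\bar\theta|\le\delta.$$

Item $i$ picks values $x_j\in[0,\log h]$ on its closed neighborhood such that $|\langle\sigma(x_j-x_l)\rangle_i-w_j|\le2\delta$ for every $j$ there. It outputs $\hat\theta_i=x_i-\langle x_l\rangle_i$. This rule is $2$-local, and $x=\theta$ is feasible.

Let $z=x-\theta$, and let $c>0$ be the minimum of $\sigma'$ on $[-\log h,\log h]$. If $j$ maximizes $z$, then
$$c\,(z_j-\langle z_l\rangle_i)\le\langle\sigma(x_j-x_l)-\sigma(\theta_j-\theta_l)\rangle_i\le4\delta.$$
The symmetric bound holds at a minimizer. Hence $|\hat\theta_i-(\theta_i-\bar\theta)|\le4\delta/c+\delta$, and (1) completes the proof. ∎

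## Appendix B: Proofs of Theorem 1 and Proposition 2

**Lemma 1** (Bridges)**.** *If $np\le n^{1/8}$, then with high probability all bridges exist, and for all $i,j$,*
$$|\hat\Delta_{ij}-(\theta_j-\theta_i)|\le C\sqrt{\log n/(npk)}.$$

*Proof.* We first prove existence. For large $n$ we have $m\le s/10+2$, and $b^s\le b\sqrt n$. The two trees therefore have at most $4b^{m+s}\le4b^{3.1}n^{0.55}\le n/2$ nodes.

When a node selects its children, reveal only its pairs with unused items. There are at least $n/2$ such pairs, and none was revealed earlier. By the Chernoff bound, fewer than $b$ of them are edges with probability at most $e^{-np/16}$.

Pairs of leaves are never revealed in this process. Each pair of partners at depth $m$ has $b^{2s}\ge n$ pairs of leaves below it, so it lacks a joining edge with probability at most $e^{-np}$. A union bound over $O(n^3)$ events shows that all bridges exist.

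Now condition on $\mathcal G$, and put $\kappa=1/(1+h)$. Every BTL probability is at least $\kappa$. Hence signals of strengths $\xi$ and $\xi'$ combine in series to strength at least $\kappa\xi\xi'$.

Let $\xi_l$ be the least strength among partners at depth $l$. Then $\xi_m\ge\kappa^{2s}$. Different chains use disjoint edges and are independent, so for $1\le l<m$,
$$\xi_l\ge1-(1-\kappa^2\xi_{l+1})^b\ge\min\Big\{\frac12,\frac{b\kappa^2}{2}\xi_{l+1}\Big\}\ge\min\Big\{\frac12,\sqrt b\,\xi_{l+1}\Big\}.$$
The choice of $m$ gives $b^{(m-1)/2}\kappa^{2s}\ge1$, and so $\xi_1\ge1/2$.

The roots thus receive $bk$ independent signals of strength at least $\kappa^2/2$. We have $\mathbb EX_j/\mathbb EX_i=\alpha_j/\alpha_i$, and both means are at least $\kappa^3bk/2$. By Hoeffding's inequality, each count is within $2\sqrt{bk\log n}$ of its mean with probability at least $1-2n^{-8}$. Taking logarithms and a union bound proves the claim. ∎

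**Lemma 2** (Midpoints)**.** *If $t\le np/(c_0\log n)$, then $\operatorname{osc}(A\theta)\le2^{-t}\log h$ with high probability.*

*Proof.* Condition on $\mathcal G_1,\dots,\mathcal G_{\tau-1}$. These graphs determine $f=A_{\tau-1}\cdots A_1\theta$. A pair in $\mathcal G_{\tau-1}$ also belongs to $\mathcal G_\tau$. Every other pair belongs to $\mathcal G_\tau$ independently, with conditional probability
$$\frac{q_{ij}/t}{1-q_{ij}(\tau-1)/t}\ge\frac pt.$$

Let $a$ be a median of $f$. Each of the sets $\{f\ge a\}$ and $\{f\le a\}$ has at least $n/2$ items. So $N_\tau[i]$ misses one of them with probability at most $2e^{-np/(2t)}$. If it meets both, then
$$\tfrac12(a+\min f)\le(A_\tau f)_i\le\tfrac12(a+\max f).$$
By a union bound over $i$ and $\tau$, every step at least halves the oscillation. ∎

The map $A$ is monotone and commutes with adding constants, so it is $1$-Lipschitz in $\ell^\infty$. Suppose that all the $\hat\Delta_{ij}$ used in (3) have error at most $\delta$. Then $|\hat\theta_i-\theta_i+(A\theta)_i|\le\delta$, and Lemma 2 gives
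$$\operatorname{osc}(\hat\theta-\theta)\le2\delta+2^{-t}\log h.\tag{4}$$
Clipping keeps the left side below $3\log h$, so (1) yields $\operatorname{err}\le C(\delta+2^{-t})$.

*Proof of Theorem 1.* For $np\le n^{1/8}$, the error bound follows from Lemma 1 and (4).

For locality, let $j$ be within distance $t$ of $i$. Building their bridge requires only the edges at non-leaf nodes and at leaves of the tree of $i$. All these nodes are at distance less than $t+m+s$ from $i$. The estimator is thus $(t+m+s)$-local, and $m+s\le T/2+C(1+T/\log(np))$. Every step takes polynomial time.

For $np>n^{1/8}$, apply the existence argument of Lemma 1 with $b=\lfloor n^{1/8}/4\rfloor$, $m=0$ and $s=4$. Since $b^8p\gg\log n$, the diameter of $\mathcal G$ is at most $9$ with high probability. Every $10$-view then contains all the data, and all items can run the same global estimator.

We use the polynomial-time weighted MLE of [8, Theorem 1]. If $np\ge C\log n$ and $npk\ge C\log^3n$, it estimates the centered log-skills to entry-wise error $C\sqrt{\log n/(npk)}$, with probability at least $1-n^{-10}$, on any graph obtained by adding edges to $G(n,p)$. Since $q_{ij}\ge p$, the graph $\mathcal G$ can be generated in this way. ∎

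*Proof of Proposition 2.* With high probability, the empirical log-odds of every edge is within $C\sqrt{\log n/k}$ of its true value. Let $\hat\Delta_{ij}$ be the clipped sum of these log-odds along a shortest path from $i$ to $j$. Then (3) is $t$-local, and (4) applies with $\delta=Ct\sqrt{\log n/k}$. ∎

## Appendix C: Proof of Theorem 2

Both lower bound theorems use random instances of the following form. There is a finite set of *types*, each with a skill. There are also a distribution $\mu$ on types and a symmetric function $q(x,y)\in[p,D/n]$, where $2\le D\le n$.

A *planted forest* $F_0$ consists of two trees of depth at most $r$, rooted at items $u$ and $v$, with prescribed labels and types. Its edges are sampled with probability one. All other items receive independent types from $\mu$, and all other pairs are sampled according to $q$.

The corresponding *ideal forest* starts from $F_0$. Every node of type $x$ at depth less than $r$ receives, independently for each $y$, a $\mathrm{Poisson}(nq(x,y)\mu(y))$ number of new children of type $y$. New nodes receive distinct, uniformly random, unused labels. Let $N$ be the number of nodes, and let $N'$ be the number at depth less than $r$, which we call *inner* nodes.

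**Lemma 3** (Tree Approximation)**.** *The pair of $r$-views of $u$ and $v$ is within total variation distance $\mathbb E(N+DN')^2/n$ of the ideal forest with BTL outcomes on its edges.*

*Proof.* Fix a labeled, typed forest $F\supseteq F_0$ with $(N+DN')^2<n$, and let $N_0$ be the size of $F_0$. Let $\Pi$ be the product of $q(x,y)\mu(y)$ over the new nodes, where $y$ is the node's type and $x$ is its parent's type. Put
$$Q=\sum_{x\text{ inner}}\sum_yq(x,y)\mu(y)\le DN'/n.$$

The ideal probability of $F$ is
$$\Pi e^{-nQ}\prod_{l=N_0}^{N-1}\frac n{n-l}\le\frac{\Pi e^{-nQ}}{1-N^2/n}.$$
The true views equal $F$ if its types and edges occur and its inner nodes have no other edges. This has probability at least $\Pi(1-NN'D/n)(1-Q)^n$.

Since $(1-Q)e^Q\ge1-Q^2$, the ratio of the true to the ideal probability is at least
$$1-N^2/n-NN'D/n-nQ^2\ge1-(N+DN')^2/n.$$
For larger forests this lower bound is trivial. Averaging over the ideal forest bounds the total variation distance. Given the typed forest, the outcomes have the same law in both models. ∎

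We use the lemma as follows. If the offspring counts are dominated by $\mathrm{Poisson}(D)$, then generation $l$ of each tree has second moment at most $2D^{2l}$. The distance in Lemma 3 is then $O(D^{2r}/n)$. Suppose that

1. $D^{2r}=o(n)$;
2. $\theta_u-\theta_v\ge\frac13\log h$;
3. the two ideal trees, with outcomes kept but types and labels erased, are independent and identically distributed.

Permute all labels uniformly at random. The two ideal views are then exchangeable and independent of the seed. Hence any $r$-local estimator has $\hat\alpha_u\le\hat\alpha_v$ with probability at least $1/2-o(1)$. By (2), this event implies $\operatorname{err}>\varepsilon_0$. Averaging over the random instance gives fixed skills and probabilities $q_{ij}$ on which the estimator fails.

*Proof of Theorem 2.* Let $D=(r+1)np$, so that condition 1 is the hypothesis of the theorem. Let $\mu$ be concentrated on one *bulk* type, of log-skill $0$, and let $v$ be a bulk item with no planted children.

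At $u$, plant a Galton–Watson tree of depth $r$ with $\mathrm{Poisson}(rnp)$ offspring. We average Lemma 3 over this tree. The event that it does not fit among the $n$ items is covered by the same bound. Its nodes at depth $l$ have log-skill $\phi_l$, where
$$\phi_0=\tfrac13\log h,\qquad r\tanh\frac{\phi_{l+1}-\phi_l}{2}=\tanh\frac{\phi_l}2.\tag{5}$$
Concavity of $\tanh$ on $[0,\infty)$ gives $\phi_l\le\phi_{l+1}\le(1+1/r)\phi_l$. Hence $\phi_r\le e\phi_0<\log h$, so the skills are admissible and condition 2 holds.

Set $q=(r+1)p$ between bulk items, and $q=p$ for all other pairs of types.

In the ideal forest, an inner bulk node has a $\mathrm{Poisson}(D/2)$ number of children that beat it, and independently a $\mathrm{Poisson}(D/2)$ number that lose to it. An inner planted node at depth $l$ has $\mathrm{Poisson}(np)$ bulk children and $\mathrm{Poisson}(rnp)$ planted children. By (5) and the identity $2\sigma(x)=1+\tanh(x/2)$, the mean number that beat it is
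$$np\,\sigma(-\phi_l)+rnp\,\sigma(\phi_{l+1}-\phi_l)=D/2.$$
The mean number that lose to it is therefore also $D/2$, and the two counts are independent Poisson variables.

By induction from depth $r$ upward, the observed subtree below a node has the same law whether the node is planted or bulk. This is condition 3. ∎

## Appendix D: Proof of Theorem 3

Let $B(\Delta)\in\mathbb R^{k+1}$ be the probability vector of $\mathrm{Binomial}(k,\sigma(\Delta))$. A *model* is a finite set of types with masses $\mu(x)$ summing to one, log-skills $\theta(x)$, and a symmetric kernel $W(x,y)$. The *profile* of a type $x$ toward a set of types $U$ is
$$M(x,U)=\sum_{y\in U}W(x,y)\mu(y)B(\theta(y)-\theta(x)).$$
In this appendix, constants in $O(\cdot)$ may depend on $r$ and $h$, but not on $k$.

**Lemma 4** (Camouflage)**.** *For all $r,k\ge1$, there is a model with positive masses, $\theta\in[0,\log h]$ and $e^{-O(k)}\le W\le e^{O(k)}$, together with successively finer partitions $\mathcal P_0,\dots,\mathcal P_r$ of its types, where $\mathcal P_0$ is trivial, such that:*

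*(i) for $1\le j\le r$ and $U\in\mathcal P_{j-1}$, the profile $M(\cdot,U)$ is constant on each class of $\mathcal P_j$;*

*(ii) some class of $\mathcal P_r$ contains two types whose log-skills differ by $\frac12\log h$.*

*Proof.* We split the types $r$ times. Each split extends (i) by one level, and we then choose the parameters so that everything stays positive.

*Step 1: Types.* The types at stage $0$ are the vectors $a\in\{0,\dots,k\}^{r+1}$, with uniform masses and
$$\theta(a)=\frac{\log h}{2k}\Big(\frac{a_1+\dots+a_r}{r}+a_{r+1}\Big).$$
The initial kernel is chosen in Step 4. A type at stage $j$ has the form $(a,z_1,\dots,z_j)$ and log-skill $\theta(a)$. For $l\le j$, the partition $\mathcal P_l$ groups types by $(a_1,\dots,a_l,z_1,\dots,z_l)$. Changing $a_{r+1}$ from $0$ to $k$ gives (ii).

A *$j$-block* is a set of all types sharing a value of $a_{>j}=(a_{j+1},\dots,a_{r+1})$. Each $j$-block lies inside a $(j+1)$-block, and there is only one $(r+1)$-block.

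*Step 2: Interpolation.* Let $\Delta_0,\dots,\Delta_k\in[-\log h,\log h]$ be equally spaced with gap $w=\log h/(2rk)$. We claim that the matrix with columns $B(\Delta_0),\dots,B(\Delta_k)$ has an inverse of norm $e^{O(k)}$.

Up to row and column factors between $e^{-O(k)}$ and $e^{O(k)}$, this is the Vandermonde matrix with nodes $e^{\Delta_l}$. These nodes lie in $[1/h,h]$, and consecutive ones are at least $w/h$ apart. The entries of the Vandermonde inverse are coefficients of Lagrange polynomials, so they are bounded in absolute value by
$$\frac{(1+h)^k}{(w/h)^k\,l!\,(k-l)!}\le\Big(\frac{2eh(1+h)}{wk}\Big)^k=e^{O(k)}.$$

*Step 3: The $j$-th split.* Take a stage-$(j-1)$ model with positive masses that satisfies (i) at all levels below $j$. Fix $\rho_j>0$, and write $M(x)=(M(x,U))_{U\in\mathcal P_{j-1}}$.

Let $V$ be the linear space of such arrays whose sum over the classes inside each class of $\mathcal P_{j-2}$ is zero. For $j=1$, let $V$ be the whole space. Let $x^\circ$ be $x$ with $a_{>j}$ reset to zero. Since $x$ and $x^\circ$ lie in the same class of $\mathcal P_{j-1}$, property (i) gives $M(x)-M(x^\circ)\in V$.

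Fix an orthonormal basis of $V$, of size $J$, and let $z$ range over its $2J$ signed elements. Define
$$\lambda(x,z)=\frac1{2J}+\frac{\langle M(x)-M(x^\circ),z\rangle}{2\rho_j},\qquad\Gamma(x,z)=M(x^\circ)+\rho_jz-M(x).$$
Then $\Gamma(x,z)\in V$, and
$$\sum_z\lambda(x,z)=1,\qquad\sum_z\lambda(x,z)\Gamma(x,z)=0.$$

Each $U\in\mathcal P_{j-1}$ meets the $j$-block of $x$ in exactly $k+1$ types, indexed by $a_j$. By Step 2, there is a unique function $\psi(x,z,\cdot)$ supported on that block such that
$$\sum_{y\in U}\psi(x,z,y)\mu(y)B(\theta(y)-\theta(x))=\Gamma(x,z)_U\qquad\text{for all }U\in\mathcal P_{j-1}.$$
Since $\psi$ is linear in $\Gamma$,
$$\sum_z\lambda(x,z)\psi(x,z,y)=0.\tag{6}$$

Define the stage-$j$ model by
$$\mu'(x,z)=\mu(x)\lambda(x,z),\qquad W'\big((x,z),(y,z')\big)=W(x,y)+\psi(x,z,y)+\psi(y,z',x).$$
This kernel is symmetric. In the profile of $(x,z)$ toward $U\in\mathcal P_{j-1}$, the last term vanishes by (6). That profile therefore equals
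$$M(x,U)+\Gamma(x,z)_U=M(x^\circ,U)+\rho_jz_U.$$
It depends only on the class of $(x,z)$ in $\mathcal P_j$, which is (i) at level $j$. Since $\Gamma\in V$, profiles toward coarser classes are unchanged, so (i) persists at the lower levels.

Note that the split alters the kernel only inside $j$-blocks. Also, for fixed $r$, the number of types remains polynomial in $k+1$.

*Step 4: Positivity.* Call a model *$j$-good* if:

- all masses are at least $e^{-O(k)}$;
- the kernel lies in $[e^{-O(k)},e^{O(k)}]$ inside $j$-blocks and vanishes between them;
- all $j$-blocks carry identical masses and kernels.

For $1\le j\le r+1$, consider the initial kernel
$$K_j(a,a')=\sum_{l=1}^j\epsilon_l\,\mathbf 1\{a_{>l}=a'_{>l}\}.$$
We choose $\epsilon_1,\rho_1,\epsilon_2,\rho_2,\dots,\epsilon_{r+1}$ in this order, each at least $e^{-O(k)}$, so that the stage-$(j-1)$ model built from $K_j$ is $j$-good. For $j=1$, take $\epsilon_1=1$. Suppose the claim holds for some $j\le r$.

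*Choice of $\rho_j$.* The $j$-blocks are identical and disconnected, and $B$ depends only on skill differences. Hence $M(x)=M(x^\circ)$. In the $j$-th split we then have $\lambda=1/(2J)$ and, by Step 2, $|\psi|\le\rho_je^{O(k)}$. A sufficiently small $\rho_j=e^{-O(k)}$ makes the stage-$j$ model $j$-good.

*Choice of $\epsilon_{j+1}$.* Keep $\rho_1,\dots,\rho_j$ fixed, and redo the first $j$ splits starting from $K_{j+1}$. Each split consists of sums of polynomially many bounded-degree products, divisions by $\rho_l$ or by a mass, and the fixed inverses of Step 2. At $\epsilon_{j+1}=0$, all these quantities are at most $e^{O(k)}$ in absolute value, and all denominators are at least $e^{-O(k)}$. The composed map is therefore $e^{O(k)}$-Lipschitz for $\epsilon_{j+1}$ in an interval $[0,e^{-O(k)}]$.

Consequently, some $\epsilon_{j+1}=e^{-O(k)}$ changes every mass, and every kernel entry inside a $j$-block, by at most a factor of two. Entries between different $j$-blocks are untouched by the splits. They equal $\epsilon_{j+1}$ inside a $(j+1)$-block and zero otherwise.

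Finally, the $(j+1)$-blocks start out identical and disconnected. At each split, neither $M(x)$ nor $x^\circ$ then depends on $a_{>j+1}$, so these blocks remain identical. The stage-$j$ model built from $K_{j+1}$ is thus $(j+1)$-good.

By induction, the stage-$r$ model built from $K_{r+1}$ is $(r+1)$-good. It has a single block, so its kernel is positive everywhere, with the stated bounds. ∎

*Proof of Theorem 3.* Take the model of Lemma 4, and set $q=pW/\min W$. Then $q\in[p,D/n]$ with $D=np\,e^{O(k)}\le n^{\gamma+o(1)}$. Since $2r\gamma<1$, we have $D\le n$ and $D^{2r}=o(n)$. Let $F_0$ consist only of $u$ and $v$, with the two types from (ii) and $u$ the stronger. Conditions 1 and 2 of Appendix C hold.

We claim that the law of the observed depth-$j$ tree below a node depends only on the node's class in $\mathcal P_j$. This is trivial for $j=0$.

For the inductive step, classify the children of a node of type $x$ by their class $U\in\mathcal P_{j-1}$ and by their number of wins against it. The resulting counts are independent Poisson variables, whose means are the entries of $np\,M(x,U)/\min W$. By (i), these means depend only on the class of $x$ in $\mathcal P_j$. Given the number of wins, the order of the $k$ outcomes is uniform. Given the children's types, their subtrees are independent of each other and of these outcomes, and by induction their laws depend only on the classes $U$. This proves the claim.

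Since $u$ and $v$ share a class of $\mathcal P_r$, condition 3 holds. ∎

## Appendix E: Proof of Proposition 3

Choose a uniformly random *minority* of $\lceil\sqrt n\rceil$ items. In world A, the minority have skill $h$ and the rest have skill $1$. In world B, the two skills are swapped. In either world, let $u$ be a random item of skill $1$, and let $v\ne u$ be a random majority item. Thus $\theta_v-\theta_u$ is $0$ in world A and $\log h$ in world B.

The adversary explores breadth-first from $u$. It joins each item at depth less than $r$ to a $\mathrm{Poisson}(np)$ number of random undiscovered minority items. It adds no other edges.

Compare the two views with the following independent trees. In the tree of $u$, each inner node has independent $\mathrm{Poisson}(np)$ numbers of children of each skill. In the tree of $v$, each inner node has $\mathrm{Poisson}(np)$ children of its own skill. The observed law of this pair is the same in both worlds. By Markov's inequality, its numbers of nodes and of inner nodes satisfy $N+npN'\le n^{1/2-\eta/2}$ with probability $1-o(1)$.

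Explore both true views, revealing the Erdős–Rényi edges of one inner item at a time. While the size bound holds, a newly revealed edge reaches a discovered item or a minority item with probability $O(p\sqrt n)$ per step. The number of other new neighbors is $\mathrm{Binomial}(n-O(\sqrt n),p)$. This is within total variation distance $O(p\sqrt n+np^2)=O(p\sqrt n)$ of $\mathrm{Poisson}(np)$. The total coupling error is $O(N'p\sqrt n)=o(1)$, and the labels are uniform by symmetry.

The laws of $\hat\theta_v-\hat\theta_u$ in the two worlds are therefore at distance $o(1)$. In one of the worlds, this estimate is wrong by at least $\frac12\log h$ with probability at least $1/2-o(1)$. By (2) and averaging over the random skills, the estimator fails. ∎
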